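\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Uc}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\Rad}{Rad}

\title{Neural network algorithms for finite-horizon stochastic control:\\
a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
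We give a short proof of convergence rates for the NNcontPI and Hybrid-Now
algorithms of Hur\'e, Pham, Bachouch and Langren\'e. A single inequality
propagates the error of both algorithms, and a single elementary deviation bound
controls every minimization, including the regression. The original theorems
are false as printed. Counterexamples show that a bound on the size of the
policies is missing and that an exponent must change in each theorem. We prove
the corrected statements in nonasymptotic form. For NNcontPI the proof also
gives an estimation rate whose order does not depend on the horizon.
\end{abstract}

\section{Introduction}

Suppose that a state in $\Xc\subset\R^d$ is steered over $N$ periods by actions
$\alpha_n\in\A\subset\R^q$ according to
\[
X_{n+1}=F(X_n,\alpha_n,\eps_{n+1}),
\]
where the $\eps_n$ are i.i.d., and that we wish to minimize
$\E[\sum_{n<N}f(X_n,\alpha_n)+g(X_N)]$. With
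$P^a\varphi(x)=\E[\varphi(F(x,a,\eps_1))]$, the value functions satisfy
\begin{equation}\label{DP}
V_N=g,\qquad Q_n(x,a)=f(x,a)+P^aV_{n+1}(x),\qquad V_n(x)=\inf_{a\in\A}Q_n(x,a).
\end{equation}

Hur\'e, Pham, Bachouch and Langren\'e \cite{HPBL} solve \eqref{DP} backward in
time by fitting a policy network to $M$ simulations at each date. Their NNcontPI
algorithm evaluates the future by running the policies already learned. Their
Hybrid-Now algorithm evaluates it with a second network, fitted by least squares.
Let $h=N-n$ be the number of periods left. The two main theorems of
\cite[Sections 4.1 and 4.2]{HPBL} assert that the $L^1$ error at date $n$ has order
\begin{align}
&\frac{\rho^{h-1}\gamma^{h-1}\eta^{h-2}}{\sqrt M}+\delta_n
&&\text{for NNcontPI},\label{oldPI}\\
&\Big(\frac{\gamma^4K\log M}{M}+\gamma^2\rho\eta\sqrt{\frac{\log M}{M}}
+\beta_n^2+\delta_n\Big)^{1/(2h)}
&&\text{for Hybrid-Now}.\label{oldHN}
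\end{align}
Here $K$ is the width of the networks, $\gamma$ and $\eta$ bound their weights,
$\rho$ measures the noise, and $\delta_n,\beta_n$ are approximation errors.
The original proof treats the algorithms separately, each with an estimation
lemma and an approximation lemma. For Hybrid-Now it also imports a regression
theorem and verifies an entropy-integral condition for it.

Backward policy search appears in \cite{BKNS}. The use of a bounded transition
density to propagate errors is familiar from fitted value iteration \cite{MS};
see \cite{AMS} for restricted policy classes. Later work on neural policies
includes the Rademacher estimates and overlearning results of \cite{RS}, the
entropy-regularized scheme of \cite{BCR}, the treatment of degenerate dynamics
in \cite{BCSW}, and the bounds for random feature policies in \cite{HFG}. These
papers concern other algorithms, and we know of no other proof of the theorems
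of \cite{HPBL}.

Our proof has two lemmas, shared by both algorithms. Lemma \ref{onestep} compares
the learned policy directly with $V_n$ through a pointwise two-sided bound, which
removes the approximation lemmas and their separate induction. Lemma \ref{dev}
bounds the uniform deviation of any bounded Lipschitz loss. After a truncation,
least squares is such a loss, so the regression theorem is not needed either.
The only statistical facts that the proof quotes are Hoeffding's inequality and
the symmetrization inequality.

The bounds \eqref{oldPI} and \eqref{oldHN} cannot be proved exactly as printed,
because they are false. Our statements differ from them in three ways.
\begin{enumerate}
\item We assume that the policies have size $O(\gamma\eta)$. This is automatic if
$\A$ is bounded. Without it, both algorithms can be inconsistent
(Proposition \ref{ex1}(i)).
\item The numerator in \eqref{oldPI} becomes
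$\min\{\rho^{h/2}(\gamma\eta)^h,\sqrt{K\log(M\gamma\eta)}\}$. The power
$(\gamma\eta)^h$ is the one displayed inside the original proof
\cite[Appendix C, Step 4]{HPBL}. The smaller power in \eqref{oldPI} fails even
under the added assumption (Proposition \ref{ex1}(ii)).
\item The exponent $1/(2h)$ in \eqref{oldHN} becomes $1/2^h$. The two agree for
$h\le2$. The original recursion also takes a square root at each date, and for
$h=3$ no exponent above $1/8$ is valid (Proposition \ref{ex2}).
\end{enumerate}

Sections \ref{secnet} and \ref{secalg} describe the networks and the algorithms.
Section \ref{secconv} and Appendix \ref{appdev} contain the whole proof.
Appendices \ref{appex} and \ref{applong} serve only to compare our statements
with the printed ones.

\section{Preliminaries on neural networks}\label{secnet}

Call $\sigma:\R\to\R$ \emph{regular} if it is Lipschitz and $\sigma'$ has bounded
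variation on $\R$. Examples are the identity, the ReLU, the logistic function,
$\tanh$, and the truncation $T_c(y)=\max(-c,\min(y,c))$. For $K,\gamma,\eta\ge1$,
which may depend on $M\ge2$, let
\[
\Nc(\sigma)=\Big\{x\mapsto c_0+\sum_{j=1}^Kc_j\sigma(w_j\cdot x+b_j):\
|w_j|\le\eta,\ b_j\in\R,\ \sum_{j=0}^K|c_j|\le\gamma\Big\}.
\]
The value networks form the class $\Vc_M=\Nc(\sigma)$. The activation $\sigma$ is
left unspecified in \cite{HPBL}, and we allow any regular one. The policy class
$\Ac_M$ is a nonempty set of maps
\[
A=(\sigma_1\circ u_1,\dots,\sigma_q\circ u_q):\R^d\to\A,
\qquad u_i\in\Nc(\mathrm{ReLU}),
\]
with fixed regular output activations $\sigma_i$.

Throughout, $C$ denotes a constant that may depend on the control problem and on
the activations, but not on $M,K,\gamma,\eta$. All the networks above are
$C\gamma\eta$-Lipschitz.

\section{The algorithms}\label{secalg}

Fix a training distribution $\mu$ on $\Xc$. At each date $n=N-1,\dots,0$, draw a
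fresh sample of $M$ independent copies of $Z=(X,\eps_{n+1},\dots,\eps_N)$, where
$X\sim\mu$ is independent of the noise. Write $\hE$ for the average over this
sample, and $\E_M$ for the expectation over a new copy of $Z$ with all training
data held fixed. Both algorithms start from $\hat V_N=g$, form a simulated cost
$Y_n(Z,a)$, and choose
\begin{equation}\label{erm}
\hat a_n\in\operatorname*{argmin}_{A\in\Ac_M}\hE[Y_n^A],
\qquad Y_n^A:=Y_n(Z,A(X)).
\end{equation}
As in \cite{HPBL}, all minimizers are assumed to exist and to be chosen measurably.

\subsection{Performance iteration (NNcontPI)}

Here $Y_n(Z,a)$ is the total cost of the path that starts from $X$ at date $n$,
takes action $a$, and then follows $\hat a_{n+1},\dots,\hat a_{N-1}$. The value
estimate is $\hat V_n(x)=\E_M[Y_n^{\hat a_n}\mid X=x]$.

\subsection{Hybrid iteration (Hybrid-Now)}

Here $Y_n(Z,a)=f(X,a)+\hat V_{n+1}(F(X,a,\eps_{n+1}))$. The value estimate is
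computed from the same sample as $\hat a_n$:
\[
\tilde V_n\in\operatorname*{argmin}_{\Phi\in\Vc_M}
\hE\big[(Y_n^{\hat a_n}-\Phi(X))^2\big],
\qquad \hat V_n=T_{\|V_n\|_\infty}\circ\tilde V_n .
\]

\section{Convergence analysis}\label{secconv}

We work in the setting of \cite{HPBL}. The set $\Xc$ is compact, measurable
feedbacks $a_n^\opt$ attain the infimum in \eqref{DP}, and the following hold.
\begin{description}
\item[(Hd)] $P^a(x,dx')=r(x,a;x')\mu(dx')$, where $r$ is bounded and is Lipschitz
in $(x,a)$ uniformly in $x'$.
\item[(HR)] The costs $f$ and $g$ are bounded and Lipschitz.
\item[(HF)] $|F(x,a,e)-F(x',a',e)|\le L(e)(|x-x'|+|a-a'|)$, with $\E L(\eps_1)<\infty$.
\end{description}
We normalize $L\ge1$ and put $\rho=\E\max_{m\le M}L(\eps^m)$, where the $\eps^m$
are independent copies of $\eps_1$. The assumption that we add is
\begin{description}
\item[(HA)] $|A(0)|\le C\gamma\eta$ for all $A\in\Ac_M$.
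\end{description}

\begin{remark}
If $\A$ is bounded, as with a sigmoid output, (HA) holds for the full class of
\cite{HPBL}, with arbitrary biases. Otherwise it suffices to restrict the biases
of the policy networks to $|b_j|\le C\eta$. The biases of the value networks need
no restriction.
\end{remark}

With $\|\cdot\|_p$ the norm of $L^p(\mu)$, the error and the two approximation
errors are
\[
e_n=\|\hat V_n-V_n\|_1,\qquad
\delta_n=\max_{n\le k<N}\inf_{A\in\Ac_M}\|A-a_k^\opt\|_1,\qquad
\beta_n=\max_{n\le k<N}\inf_{\Phi\in\Vc_M}\|\Phi-V_k\|_2 .
\]

\subsection{Convergence of NNcontPI}

\begin{theorem}\label{thmPI}
Under the assumptions above, let $0\le n<N$, $h=N-n$, and
\[
\omega_n=\frac{1}{\sqrt M}
\min\Big\{\rho^{h/2}(\gamma\eta)^h,\ \sqrt{K\log(M\gamma\eta)}\Big\}.
\]
Then NNcontPI satisfies $\E e_n\le C(\omega_n+\delta_n)$. Moreover, for every
$t\ge1$, we have $e_n\le C(t\omega_n+\delta_n)$ with probability at least $1-1/t$.
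\end{theorem}

\noindent\textbf{Comment.}
The choice $t=\sqrt{\log M}$ gives the bound in probability in the form used in
\cite{HPBL}. The second entry of the minimum has the same order for every horizon.
It gives the printed rate \eqref{oldPI} whenever
$K\log(M\gamma\eta)=O((\rho^{h-1}\gamma^{h-1}\eta^{h-2})^2)$.
Appendix \ref{applong} recovers \eqref{oldPI} for every width when $h\ge d+3$,
while \eqref{oldPI} fails in general for $h\le2$. For wider networks and
$3\le h\le d+2$, we neither prove nor refute \eqref{oldPI} under (HA). In that
range our bound exceeds it by a factor of at most $\gamma\eta^2$.

\medskip
The next two lemmas apply to both algorithms. Set
\[
S_n=\sup_{A\in\Ac_M}\big|(\hE-\E_M)[Y_n^A]\big|,\qquad
\bar V_n(x)=\E_M[Y_n^{\hat a_n}\mid X=x].
\]

\begin{lemma}\label{onestep}
For $n<N$, we have
$\|\bar V_n-V_n\|_1\le3\|r\|_\infty e_{n+1}+2S_n+C\delta_n$.
\end{lemma}

\begin{proof}
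For either algorithm,
\[
q^A(x):=\E_M[Y_n^A\mid X=x]=Q_n(x,A(x))+P^{A(x)}(\hat V_{n+1}-V_{n+1})(x).
\]
By (Hd), the last term is at most $\epsilon:=\|r\|_\infty e_{n+1}$ in absolute
value. By (Hd) and (HR), $Q_n(x,\cdot)$ is $C$-Lipschitz, and it takes its minimum
$V_n(x)$ at $a_n^\opt(x)$. Hence
\[
-\epsilon\le q^A-V_n\le\epsilon+C|A-a_n^\opt| .
\]
Use in turn the lower bound, the minimality \eqref{erm}, and the upper bound.
For every $A\in\Ac_M$,
\[
\|q^{\hat a_n}-V_n\|_1\le2\epsilon+\int(q^{\hat a_n}-V_n)\,d\mu
\le2\epsilon+2S_n+\int(q^A-V_n)\,d\mu
\le3\epsilon+2S_n+C\|A-a_n^\opt\|_1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{dev}
Let $\Uc$ be a nonempty family of maps $U:\R^d\to\R^p$ with $|U(0)|\le C\gamma\eta$.
Suppose that each coordinate has the form $\varsigma\circ u$ with
$u\in\Nc(\sigma)$, for regular $\varsigma,\sigma$ depending only on the coordinate.
Suppose also that, for $y,y'$ among the values of these maps,
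\[
|\ell(z,y)|\le C,\qquad |\ell(z,y)-\ell(z,y')|\le\Lambda(z)|y-y'|,\qquad\Lambda\ge1 .
\]
Then, for an i.i.d.\ sample $Z_1,\dots,Z_M$,
\[
\E\sup_{U\in\Uc}\big|(\hE-\E_M)[\ell(Z,U(X))]\big|
\le\frac{C}{\sqrt M}\min\Big\{\gamma\eta\sqrt{\E\Lambda\cdot\E\max_m\Lambda(Z_m)},\
\sqrt{K\log(M\gamma\eta\,\E\Lambda)}\Big\}.
\]
\end{lemma}

\noindent The proof is in Appendix \ref{appdev}.

\begin{proof}[Proof of Theorem \ref{thmPI}]
Compare two paths with the same $Z$ and with first actions $a$ and $a'$. At date
$n+1$ they are at most $L(\eps_{n+1})|a-a'|$ apart. Each later step, to a date $k$,
multiplies this bound by $C\gamma\eta L(\eps_k)$. So $Y_n(Z,\cdot)$ is bounded and
has Lipschitz constant
\[
\Lambda=C(\gamma\eta)^{h-1}\prod_{k=n+1}^NL(\eps_k).
\]
By independence, $\E\Lambda\le C(\gamma\eta)^{h-1}$ and
$\E\max_m\Lambda(Z_m)\le C(\gamma\eta)^{h-1}\rho^h$. Lemma \ref{dev}, applied
conditionally on the samples of later dates, gives $\E S_n\le C\omega_n$.

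For NNcontPI we have $\bar V_k=\hat V_k$ and $e_N=0$, so Lemma \ref{onestep}
iterates to
\begin{equation}\label{sumS}
e_n\le C\Big(\delta_n+\sum_{k=n}^{N-1}S_k\Big).
\end{equation}
Since $\omega_k\le\omega_n$ for $k\ge n$, the sum has mean at most $C\omega_n$.
This proves the first claim, and Markov's inequality gives the second.
\end{proof}

\subsection{Convergence of Hybrid-Now}

\begin{theorem}\label{thmHN}
Under the same assumptions, let $0\le n<N$, $h=N-n$, and
\[
\Delta(t)=t^2\,\frac{K\log(M\gamma\eta)}{M}+t\gamma\eta\sqrt{\frac{\rho}{M}}
+\beta_n^2+\delta_n .
\]
For every $t\ge1$, Hybrid-Now satisfies $e_n\le C\Delta(t)^{1/2^h}$ with
probability at least $1-1/t$.
\end{theorem}

\noindent\textbf{Comment.}
The growth conditions of \cite{HPBL} require that $K,\gamma,\eta\to\infty$ and that
the first two terms in the bracket of \eqref{oldHN} tend to zero. In particular
$\gamma\eta\le M$ for large $M$. Take $t=\gamma$. Then the probability tends to
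one, and $\Delta(\gamma)$ is at most twice that bracket. We thus obtain
\eqref{oldHN} itself for $h\le2$, and \eqref{oldHN} with exponent $1/2^h$ for all $h$.

\begin{proof}[Proof of Theorem \ref{thmHN}]
Fix $n\le k<N$. The constant $B=N\|f\|_\infty+\|g\|_\infty$ bounds $|V_k|$,
$|\bar V_k|$ and $|Y_k^A|$. Put $T=T_{2B}$ and $Y=Y_k^{\hat a_k}$. Choose a
deterministic $\Phi_k\in\Vc_M$ with $\|\Phi_k-V_k\|_2^2\le\beta_n^2+1/M$, and let
\[
S_k'=\sup_{A\in\Ac_M,\,\Phi\in\Vc_M}\big|(\hE-\E_M)[(Y_k^A-T\Phi)^2]\big|
+\big|(\hE-\E_M)[(\Phi_k-V_k)^2]\big| ,
\]
where functions of the state are evaluated at $X$. The supremum over $A$ accounts
for the fact that $\hat a_k$ and $\tilde V_k$ use the same sample.

\smallskip\noindent\emph{Step 1: the recursion.}
Every function $\Phi$ satisfies
\[
(Y-T\Phi)^2\le(Y-\Phi)^2\le(Y-T\Phi)^2+9(\Phi-V_k)^2 .
\]
Indeed, where $T\Phi\ne\Phi$ we have $|\Phi-V_k|\ge B$, and hence
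$|Y-\Phi|\le3|\Phi-V_k|$. By the minimality of $\tilde V_k$,
\[
\hE[(Y-T\tilde V_k)^2]\le\hE[(Y-T\Phi_k)^2]+9\,\hE[(\Phi_k-V_k)^2].
\]
Replace $\hE$ by $\E_M$ and subtract $\E_M[(Y-\bar V_k)^2]$. Since $\bar V_k$ is the
conditional mean of $Y$,
\[
\|T\tilde V_k-\bar V_k\|_2^2\le\|T\Phi_k-\bar V_k\|_2^2+9\|\Phi_k-V_k\|_2^2+9S_k' .
\]
Now $|\hat V_k-V_k|\le|T\tilde V_k-V_k|$ and $|T\Phi_k-V_k|\le|\Phi_k-V_k|$, while
$\|\bar V_k-V_k\|_2^2\le2B\|\bar V_k-V_k\|_1$. The triangle inequality and
Lemma \ref{onestep} therefore give
\begin{equation}\label{rec}
e_k^2\le\|\hat V_k-V_k\|_2^2\le C\,(e_{k+1}+R_k+\beta_n^2+\delta_n),
\qquad R_k:=S_k+S_k'+1/M .
\end{equation}

\smallskip\noindent\emph{Step 2: the deviations.}
As $0\in\Vc_M$, we have $\beta_n\le B$, so $\|\Phi_k\|_2\le C$. Being
$C\gamma\eta$-Lipschitz, $\Phi_k$ is then bounded by $C\gamma\eta$ on $\Xc$. Hence
the last term of $S_k'$ has mean at most
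$\|(\Phi_k-V_k)^2\|_2/\sqrt M\le C\gamma\eta/\sqrt M$.

For the two suprema, condition on the later samples and apply Lemma \ref{dev} to
$U=(A,T\Phi)$, with the losses $Y_k(z,a)$ and $(Y_k(z,a)-y)^2$. We may take
$\Lambda=C\gamma\eta L(\eps_{k+1})$. For $k=N-1$ we may take $\Lambda=CL(\eps_N)$,
because $\hat V_N=g$. Thus
\[
\E R_{N-1}\le C\gamma\eta\sqrt{\frac\rho M},\qquad
\E R_k\le C\sqrt{\frac{K\log(M\gamma\eta)}{M}}+\frac{C\gamma\eta}{\sqrt M}.
\]

\smallskip\noindent\emph{Step 3: conclusion.}
Since $e_n\le2B$, we may assume $\Delta(t)\le1$. With probability at least $1-1/t$
we have $R_k\le Nt\,\E R_k$ for all $k$. On this event \eqref{rec} gives
$e_{N-1}^2\le C\Delta(t)$ and $e_k^2\le C(e_{k+1}+\Delta(t)^{1/2})$. By backward
induction, $e_k\le C\Delta(t)^{1/2^{N-k}}$.
\end{proof}

\section{Conclusion}

Both algorithms are governed by Lemma \ref{onestep}. NNcontPI passes $\bar V_n$
unchanged to the preceding date, so its errors accumulate linearly. Hybrid-Now
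first fits $\bar V_n$ in $L^2$, although the policy step controls it only in $L^1$.
This costs one square root per date, and Proposition \ref{ex2} shows that the loss
can really occur.

\appendix

\section{Proof of Lemma \ref{dev}}\label{appdev}

The two bounds come from standard methods: counting parameters, as in
\cite{GKKW,HFG}, and peeling off the layers of a Rademacher average, as in
\cite{BM,Bach} and in \cite{HPBL} itself. Step 1 makes both methods apply to
unbounded biases. For related treatments of general activations and of large
ReLU biases, see \cite{LMW} and \cite{LSJGH}.

\medskip\noindent\emph{Step 1: bounded parameters.}
For regular $\sigma$ and $D>0$, put
\[
\sigma[v,b]=\sigma(b+v)-\sigma(b),\qquad
\tau(b)=\int_{-\infty}^b|\sigma''|([s-D,s+D])\,ds ,
\]
where $|\sigma''|$ is the variation measure of $\sigma'$. By Fubini's theorem,
$0\le\tau\le CD$. For $|v|\le D$ we have $|\sigma'(b+v)-\sigma'(b)|\le\tau'(b)$ for
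almost every $b$. Hence
\begin{equation}\label{lip}
|\sigma[v,b]-\sigma[v',b']|\le C|v-v'|+|\tau(b)-\tau(b')|,\qquad |v|,|v'|\le D .
\end{equation}
A coordinate $U_i=\varsigma\circ u$ can be written as
\begin{equation}\label{dec}
U_i(x)=U_i(0)+\varsigma[v(x),u(0)],\qquad v(x)=\sum_{j=1}^Kc_j\,\sigma[w_j\cdot x,b_j].
\end{equation}
For $x\in\Xc$, inequality \eqref{lip} applies to $\sigma$ with $D=C\eta$, and to
$\varsigma$ with $D=C\gamma\eta$. We write $\tau$ and $\tilde\tau$ for the two
resulting functions.

\medskip\noindent\emph{Step 2: the second bound.}
By \eqref{lip} and \eqref{dec}, $U_i$ depends in a $C\gamma\eta$-Lipschitz way,
for the supremum norm on $\Xc$, on each of the parameters
$U_i(0)$, $\tilde\tau(u(0))$, $c_j$, $w_j$, $\tau(b_j)$. These are at most $CK$
numbers, each bounded by $C\gamma\eta$. So $\Uc$ contains an $\epsilon$-net with
$J\le(CK\gamma^2\eta^2/\epsilon)^{CK}$ elements, where we take
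$\epsilon=1/(M\,\E\Lambda)$. Passing to the net changes the expected supremum by at
most $2\epsilon\,\E\Lambda=2/M$. On the net, Hoeffding's inequality and a union
bound give an expected maximum of at most $C\sqrt{\log(2J)/M}$. This is the second
bound when $K\le M$. When $K>M$, that bound is trivial.

\medskip\noindent\emph{Step 3: contraction.}
For bounded real functions $\psi_1,\dots,\psi_M$ on an index set, let
$\Rad(\psi)=\E\sup_\theta\sum_ms_m\psi_m(\theta)$, where the $s_m$ are independent
uniform signs. If
$|\psi_m(\theta)-\psi_m(\theta')|\le\sum_{i=1}^p|\phi^i_m(\theta)-\phi^i_m(\theta')|$
for all $m,\theta,\theta'$, then
\begin{equation}\label{contr}
\Rad(\psi)\le p\sum_{i=1}^p\Rad(\phi^i).
\end{equation}
This is a form of Maurer's inequality \cite{Maurer}, and we repeat his argument.
A vector $\mathbf s$ of $p$ independent signs satisfies
$\E|\mathbf s\cdot y|\ge\max_i|y_i|$, by Jensen's inequality. So for any bounded $G$,
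\begin{align*}
2\,\E\sup_\theta(G+s_m\psi_m)
&=\sup_{\theta,\theta'}\{G(\theta)+G(\theta')+\psi_m(\theta)-\psi_m(\theta')\}\\
&\le\E\sup_{\theta,\theta'}\{G(\theta)+G(\theta')
+p\,|\mathbf s\cdot(\phi_m(\theta)-\phi_m(\theta'))|\}
=2\,\E\sup_\theta(G+p\,\mathbf s\cdot\phi_m).
\end{align*}
The last equality uses the symmetry between $\theta$ and $\theta'$, and then that of
$\mathbf s$. Apply this for each $m$ in turn, conditionally on the other signs, and
split the supremum over $i$. This proves \eqref{contr}.

\medskip\noindent\emph{Step 4: the first bound.}
Condition on the sample. Let $x_m$ be the state in $Z_m$ and put
$\lambda=(\Lambda(Z_m))_{m\le M}$. For a family of functions $H$, write
$\mathcal R(H)=\E\sup_H\sum_ms_m\lambda_mH(x_m)$. By Cauchy--Schwarz, a family of
constants bounded by $D$ has $\mathcal R\le D|\lambda|$, and
$\mathcal R(w\cdot x)\le\eta\,\E|\sum_ms_m\lambda_mx_m|\le C\eta|\lambda|$.
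We obtain successively
\[
\mathcal R(\sigma[w\cdot x,b])\le C\eta|\lambda|,\qquad
\mathcal R(v)\le2\gamma\,\mathcal R(\sigma[w\cdot x,b]),\qquad
\mathcal R(U_i)\le C\gamma\eta|\lambda| .
\]
The first and third estimates follow from \eqref{lip}--\eqref{contr}. The second
holds because $\sum_j|c_j|\le\gamma$ and the family $\sigma[w\cdot x,b]$ contains
$0$. One more use of \eqref{contr} shows that $\psi_m(U)=\ell(Z_m,U(x_m))$
satisfies $\Rad(\psi)\le C\gamma\eta|\lambda|$.

Let $G(U)=(\hE-\E_M)[\ell(Z,U(X))]$. The symmetrization inequality
\cite[Lemma 26.2]{SSBD} states that $\E\sup_U(\pm G(U))\le2\,\E\Rad(\psi)/M$. For a
fixed $U_0$ we have $\sup|G|\le\sup G+\sup(-G)+|G(U_0)|$, and
$\E|G(U_0)|\le C/\sqrt M$. Therefore
\begin{equation}\label{sym}
\E\sup_U|G(U)|\le\frac{4\,\E\Rad(\psi)}{M}+\frac C{\sqrt M}.
\end{equation}
Finally $|\lambda|^2\le(\sum_m\lambda_m)\max_m\lambda_m$, so Cauchy--Schwarz gives
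$\E|\lambda|\le(M\,\E\Lambda\cdot\E\max_m\Lambda(Z_m))^{1/2}$.\qed

\section{Counterexamples to the printed statements}\label{appex}

\subsection{Large policies and the exponent for NNcontPI}

The first example is an instance of the overlearning studied in \cite{RS}.

\begin{proposition}\label{ex1}
For every $N$ there is a problem satisfying {\rm(Hd)}, {\rm(HR)} and {\rm(HF)},
with $\rho$ constant and with zero approximation errors for large $\gamma$, for
which the following hold.
\begin{enumerate}
\item[(i)] With unrestricted biases, and with probability tending to one, NNcontPI
has $e_n\ge1/200$ for all $n<N$, and Hybrid-Now has $e_{N-1}\ge1/10$.
\item[(ii)] The same is true with policy biases restricted to $|b_j|\le\eta$, so
that {\rm(HA)} holds, provided that $\eta$ grows fast enough with $M$.
\end{enumerate}
\end{proposition}

The growth condition that accompanies \eqref{oldPI} in \cite{HPBL} is
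$\rho^{N-1}\gamma^{N-1}\eta^{N-2}\sqrt{\log M/M}\to0$. For $N\le2$ it allows $\eta$
to grow arbitrarily fast, so (ii) contradicts \eqref{oldPI}.

\begin{proof}
Take $\Xc=[-1,1]\cup\{2\}$, $\A=\R$, the identity as output activation,
$\sigma=\mathrm{ReLU}$, and $g(x)=x_+$. Let $\eps=(\xi,\xi')$ be uniform on
$[0,2\pi]\times[0,1]$. Set $f=0$ and $F=2$ for $x\in[-1,1]$, and
\[
f(2,a)=\tfrac1{10}\min(|a|,1),\qquad F(2,a,\eps)=\cos(\xi+a\xi').
\]
Let $\mu$ be the equal mixture of the law of $\cos\xi$ and the point mass at $2$.
The transition law does not depend on $a$ and preserves $\mu$. The assumptions
hold with $L=3$, and $a_n^\opt=0$. Each $V_n$ with $n<N$ has the form
$c_0+c_1(x-1)_+$.

At date $N-1$, the criterion \eqref{erm} depends only on $a=A(2)$. Minimizing it
amounts to minimizing
\[
G(a)=f(2,a)+\operatorname{mean}_m\,(\cos(\xi_m+a\xi_m'))_+ ,
\]
where the mean is over the samples that start at $2$. Since $\E(\cos\xi)_+=1/\pi$,
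with probability tending to one we have $G>1/5$ on $[-\frac1{10},\frac1{10}]$.
The $\xi'_m$ are almost surely rationally independent. By Kronecker's theorem, the
half-line $\{(a\xi'_m)_m:a\ge1\}$ is then dense modulo $2\pi$. So some $a^*\ge1$
makes every cosine negative, and $G(a^*)=1/10$.

The constant policy $a^*$ always belongs to $\Ac_M$ in case (i). It does so with
probability tending to one in case (ii). Then $G(\hat a_{N-1}(2))\le1/10$, which
forces $|\hat a_{N-1}(2)|>1/10$. By the invariance of $\mu$, NNcontPI has
$e_n\ge\frac12f(2,\hat a_{N-1}(2))\ge1/200$.

For Hybrid-Now, all responses on $[-1,1]$ equal $2$. A network $2+c_1(x-1)_+$ fits
them exactly and matches the mean response at $2$. Hence
$\hat V_{N-1}(2)=G(\hat a_{N-1}(2))\le1/10$, whereas $V_{N-1}(2)=1/\pi$.
\end{proof}

\subsection{The exponent for Hybrid-Now}

\begin{proposition}\label{ex2}
Let $\alpha>1/8$. There are a problem with $N=3$ satisfying all our assumptions,
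and sequences $K,\gamma,\eta$ satisfying the growth conditions of \cite{HPBL} for
Hybrid-Now, such that \eqref{oldHN} with exponent $\alpha$ fails in probability at
$n=0$. In particular, it fails with the printed exponent $1/6$.
\end{proposition}

The mechanism is as follows. A value error $e$ leads the next policy to accept a
large cost on an atom of mass about $e$. In fitting that atom, the regression tilts
a nearby interval of large mass by about $\sqrt e$.

\begin{proof}
\emph{Step 1: construction.}
Let $\A=[0,1]^3$, with clipping to $[0,1]$ as output activation. Let $\sigma$ be
smooth, odd and nondecreasing, with $\sigma(z)=z$ for $|z|\le1/2$ and $\sigma(z)=1$
for $z\ge2$. The argument works both with free biases and with the restriction
$|b_j|\le\eta$, under which all minima are attained.

Fix an integer $\kappa\ge4$ with $\alpha(8\kappa-6)>\kappa$. Starting from a large
integer $K_1$, define
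\[
\theta_j=2^{-K_j},\qquad D_j=K_j^{-4},\qquad K_{j+1}=\theta_j^{-3\kappa},\qquad
(t_{j1},t_{j2},t_{j3})=(\theta_j^{4\kappa-3},\theta_j^{2\kappa-1},\theta_j^{\kappa}).
\]
For $j\ge1$ and $l\in\{1,2,3\}$, the \emph{cell} $(j,l)$ has two parts:
\begin{itemize}
\item an interval $I_{jl}$ with centre $p_{jl}=2^{-3j-l}$ and length $t_{jl}D_j$,
on which $\mu$ is uniform with mass $D_j$;
\item an atom $x_{jl}=p_{jl}+D_j$ of mass $D_jt_{jl}^2$.
\end{itemize}
The space $\Xc$ consists of the cells, the point $0$, which carries the remaining
mass, and the null point $-1$. Put $g=0$ and
\[
f(x_{jl},a)=D_ja_l,\qquad f(x,a)=D_j(1-a_1)\ \text{ on }I_{j1},\qquad f(-1,a)=1,
\]
with $f=0$ elsewhere. From a cell $(j,l)$ with $l\ge2$, the state moves with
probability $D_j^2$ to $p_{j,l-1}+t_{j,l-1}D_jy$, where $y$ has density $1-a_ly$ on
$[-\frac12,\frac12]$ and is generated by its quantile function. In every other
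case it moves to $0$.

The cell $(j,l)$ is at distance at least $p_{jl}/4$ from the rest of $\Xc$. On it,
$f$, $r$ and $F$ differ from their values at $x=0$ by $O(p_{jl})$. Within a cell
they are uniformly Lipschitz in $(x,a)$. So the assumptions hold with $L$ constant.
For $n<3$, $V_n$ is the indicator of $\{-1\}$. Thus the truncation level is $1$ and
$\beta_0=0$. An optimal feedback is $(\mathbf 1_{\bigcup_jI_{j1}},0,0)$.

Fix a large $j$, drop it from the notation, and take $K=\gamma=\eta=K_j$.
Asymptotic notation refers to $j\to\infty$. Note that $\theta$ is smaller than every
power of $D$, and that $t_l^2=\theta t_{l-1}$ for $l=2,3$. Call a cell \emph{old},
\emph{current} or \emph{new} according as its first index is less than, equal to or
greater than $j$. The new cells have total mass $O(\epsilon)$, where
$\epsilon=\theta^{12\kappa}$. Each old atom has mass at least $D$.

A policy coordinate can take any prescribed values in $\{0,1\}$ on the old
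intervals, the old atoms and the three whole current cells. Indeed, linear
interpolation needs only $O(j)$ knots and slopes $O(\log^4K)$. In particular
$\delta_0\le Dt_1^2+O(\epsilon)\le t_1^2$.

By Lemma \ref{dev}, with constants now depending on $j$, for all large $M$ there is
an event of probability at least $1/2$ on which each of the six empirical minimizers
minimizes its population criterion to within $\epsilon$. We work on this event. Put
$W_l=\hat V_{3-l}$ and $t_0=0$, so that $W_0=0$. We prove by induction that
\begin{equation}\label{ind}
\|W_l\|_2\le t_l\quad\text{and}\quad W_l'\ge1/2\ \text{ on }I_l,\qquad l=1,2,3 .
\end{equation}

\smallskip\noindent\emph{Step 2: the policy pays at the atom $x_l$.}
Let $A=\hat a_{3-l}$. The population criterion separates over the three coordinates
of $A$. On the cells with second index $l$, its integrand is affine in $a_l$, with
a slope that is constant on each interval. At $x_l$ this slope is at most $D$. On
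$I_l$ it equals $-G$, where $G=D$ for $l=1$, and otherwise
\[
G=D^2\int_{-1/2}^{1/2}y\,W_{l-1}(p_{l-1}+t_{l-1}Dy)\,dy\ge D^3t_{l-1}/24 .
\]
Compare $A_l$ with a coordinate that is pointwise optimal on the old cells and
equals $1$ on the current cell. This gives
\[
G\int_{I_l}(1-A_l)\,d\mu\le D^2t_l^2+O(\epsilon).
\]
So the mean of $1-A_l$ on $I_l$ is $O(\theta/D^2)=o(1)$. Since $A_l$ is
$K^2$-Lipschitz and $K^2D\to0$, we get $A_l(x_l)=1-o(1)$.

\smallskip\noindent\emph{Step 3: its other costs are negligible.}
Let $\varphi=f(\cdot,A(\cdot))\in[0,1]$. We have $|P^aW_{l-1}|\le Ct_{l-1}$
everywhere. Comparing $A$ with a near-best approximation of the optimal feedback
gives
\[
\int\varphi\,d\mu\le C(t_1^2+t_{l-1})\le\zeta:=Ct_l^2/\theta .
\]
Suppose that $\varphi=y$ at an old atom, or at a point of an old or current
interval. As $\varphi$ is $K^2$-Lipschitz on intervals, $\varphi\ge y/2$ on a set of
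mass at least $Dy$. Hence $y\le(2\zeta/D)^{1/2}$, and all these points contribute at
most $\zeta(2\zeta/D)^{1/2}$ to $\int\varphi^2d\mu$. A current atom $x_k$
contributes at most $t_{l-1}^2$ if $k<l$, and at most
$\zeta^2/(Dt_k^2)\le\zeta^2/(D\theta t_l)$ if $k>l$. The new cells contribute
$O(\epsilon)$.

Each of these quantities is $O(\theta t_l^2)$, because $t_3\le\theta^4$ and
$t_1,t_2\le\theta^7$. So is $|P^aW_{l-1}|^2$. With
$\nu:=\|D\mathbf 1_{\{x_l\}}\|_2=D^{3/2}t_l$, we conclude that
\[
\|\bar V_{3-l}-D\mathbf 1_{\{x_l\}}\|_2=o(\nu).
\]

\smallskip\noindent\emph{Step 4: the regression tilts $I_l$.}
With $z=K(x-p_l)$, the network
\[
\psi(x)=K^{-1}\big[\sigma(z)-\tfrac12\sigma(z-3)-\tfrac12\sigma(z+3)\big]
\]
equals $x-p_l$ on the cell $(j,l)$ and vanishes on the rest of $\Xc$. So
$\|\psi-D\mathbf 1_{\{x_l\}}\|_2=\nu/\sqrt{12}$. As $\epsilon=o(\nu^2)$, the fit
$\Phi=\tilde V_{3-l}$ satisfies $\|\Phi-D\mathbf 1_{\{x_l\}}\|_2\le\nu/3$.

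It follows that $\Phi(x_l)\ge2D/3$ and that $|\Phi|\le Dt_l/3$ at some point of
$I_l$. Between these two points, $\Phi'\ge3/5$ somewhere. Since $|\Phi''|\le CK^3$
and $K^3D\to0$, we get $\Phi'\ge1/2$ throughout $I_l$. Also
$|\Phi|\le CK^2Dt_l<1$ on $I_l$, so the truncation is inactive there. Finally
$\|W_l\|_2\le\|\Phi\|_2\le2\nu\le t_l$. This proves \eqref{ind}.

\smallskip\noindent\emph{Step 5: conclusion.}
By \eqref{ind}, $e_0\ge\int_{I_3}|W_3|\,d\mu\ge D^2\theta^\kappa/8$. Choose an
increasing sequence $M_j$ so large that, for $M\ge M_j$ and $K=\gamma=\eta=K_j$, the
argument above applies and the first two terms in the bracket of \eqref{oldHN} are
at most $t_{j1}^2$. Use these parameters for $M_j\le M<M_{j+1}$. Then the growth
conditions hold. At $M=M_j$, the bracket raised to the power $\alpha$ is
$O(\theta^{\alpha(8\kappa-6)})=o(D^2\theta^\kappa)$, while
$e_0\ge D^2\theta^\kappa/8$ with probability at least $1/2$.
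\end{proof}

\section{The printed NNcontPI rate for long horizons}\label{applong}

\begin{proposition}
Under the assumptions of Section \ref{secconv}, Theorem \ref{thmPI} also holds with
$\omega_n=(\sqrt\rho\,\gamma\eta)^{\alpha h}/\sqrt M$, where $\alpha=(d+1)/(d+3)$.
In particular, \eqref{oldPI} holds when $h\ge d+3$.
\end{proposition}

\begin{proof}
We use two classical results, in which $\mathsf N(\epsilon)$ denotes a covering
number.
\begin{itemize}
\item If a uniformly bounded class has $\mathsf N(\epsilon)\le C\epsilon^{-V}$ in
$L^2(\pi)$ for $0<\epsilon<1$, then its convex hull has
$\log\mathsf N(\epsilon)\le C'\epsilon^{-2V/(V+2)}$, with $C'$ independent of the
probability $\pi$ \cite[Theorem 2.6.9]{VW}.
\item For $|\psi_m|\le C$, Dudley's bound gives
$\Rad(\psi)\le C'\sqrt M\int_0^{C'}\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon$, with
covering numbers taken in the norm $(M^{-1}\sum_m\psi_m^2)^{1/2}$
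\cite[Corollary 2.2.8]{VW}.
\end{itemize}
By \eqref{lip}, the functions $\pm\sigma[w\cdot x,b]/\eta$ are Lipschitz in the
$d+1$ bounded parameters $(w,\tau(b))/\eta$. The first result with $V=d+1$, together
with \eqref{lip} and \eqref{dec}, gives
$\log\mathsf N(\epsilon)\le C(\gamma\eta/\epsilon)^{2\alpha}$ for $\Ac_M$ in every
$L^2(\pi)$.

In the notation of Step 4 of Appendix \ref{appdev}, take $\pi$ to give $x_m$ the
weight $\lambda_m^2/|\lambda|^2$. Distances between losses are at most
$|\lambda|/\sqrt M$ times the $L^2(\pi)$ distances between policies. Dudley's bound
yields $\Rad(\psi)\le C\sqrt M(\gamma\eta|\lambda|/\sqrt M)^\alpha$. For the
$\Lambda$ in the proof of Theorem \ref{thmPI}, we have
$\gamma\eta\,\E|\lambda|/\sqrt M\le C(\sqrt\rho\,\gamma\eta)^h$. Jensen's inequality
and \eqref{sym} give $\E S_n\le C\omega_n$, and \eqref{sumS} finishes the proof as
before. If $h\ge d+3$, then $\alpha h\le h-2$, which gives \eqref{oldPI}.
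\end{proof}

\end{document}
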